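# Learning Noisy-Or Bayesian Networks Is Hard Even When Only the Priors Are Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the cost of learning a bipartite noisy-or Bayesian network of known structure from its observed layer. Existing polynomial-time algorithms restrict the graph or the parameters. We show that some restriction is necessary. Even when the learner is given the graph and every failure probability, so that only the priors of the hidden variables are unknown, learning is as hard as learning parity with noise. This holds at any constant total variation error below one, whether the hypothesis is a network, an arbitrary sampler or an arbitrary likelihood evaluator. It also holds for learning to diagnose one hidden variable with any constant advantage over chance. Subexponential hardness of noisy parity gives a lower bound of $2^{(n+m)^{\Omega(1)}}$ for networks with $n$ hidden and $m$ observed variables. For statistical query algorithms we prove this bound unconditionally. In all of our networks, exact inference takes polynomial time.

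## 1 Introduction

We ask whether every bipartite noisy-or network of known structure can be learned efficiently from unlabeled data. The best-known network of this kind is QMR-DT (Shwe *et al.*, 1991), in which hidden diseases cause observed symptoms.

Halpern & Sontag (2013) showed that intractable inference need not prevent learning in these models. Their method-of-moments algorithm handles a family of sufficiently sparse structures that includes nearly all of QMR-DT. On other structures they fall back on an exponential search, and they ask how far efficient learning extends.

One of their motivations is that disease priors change with time and place. This suggests a particularly modest version of the problem. A hospital receives a correct knowledge base, containing the graph and all failure probabilities, and needs only to fit the priors to its own patients. For a mixture model the corresponding problem is convex. For a noisy-or network with small priors, the logarithms of the negative moments are nearly linear in the unknowns.

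We prove that even this version is intractable under the learning parity with noise (LPN) assumption. The result does not rest on a failure of identifiability, because the learner is never asked for the true parameters. It may output any program that generates patients, or evaluates their probabilities, with total variation error 0.99. It may instead output any rule that diagnoses one given disease noticeably better than chance. Polynomially many samples suffice for each task, and exact inference in our networks is efficient.

The main step is an embedding of linear systems over $\mathbb F_2$ into noisy-or networks. Diseases are independent and can only add symptoms, so the model has no evident way to cancel terms or impose a constraint. We encode a bit as the parity of the total weight that a group of symptoms receives from the diseases that are present. When many diseases overlap, the totals reveal their parities and almost nothing else about the priors. The error must be exponentially small, since the learner may draw far more samples than the network has parameters. We achieve this with a lemma that builds Poisson variables from polynomially many diseases.

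The bounds are exponential in the expected number of diseases that act on a symptom at once. To our knowledge, they are the first superpolynomial lower bounds for learning noisy-or networks of known structure that hold regardless of how the hypothesis is represented.

## 2 Background

A noisy-or network has independent binary diseases $D_1,\dots,D_n$ with priors $\Pi=(p_1,\dots,p_n)$, and binary symptoms $S_1,\dots,S_m$. Given the diseases, the symptoms are independent, with

$$p(S_j=0\mid D)=\prod_{i=1}^n f_{i,j}^{D_i}. \tag{1}$$

Our networks need no leak term. The edge $(i,j)$ is present when $f_{i,j}<1$, so the matrix $F=(f_{i,j})$ determines the graph. We call $F$ the *knowledge base*, and one draw of all the symptoms a *record*.

As in Halpern & Sontag (2013), $p_{\min}$ and $p_{\max}$ are the extreme priors, $f_{\max}$ is the largest failure probability on an edge, and $\bar M_{\min}=\min_j p(S_j=0)$. The *load* is $\max_j\sum_{i:f_{i,j}<1}p_i$, the largest expected number of present parents of a symptom.

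**Learning tasks.** Fix a constant $\zeta\in(0,1)$. The learner receives $F$ and independent records from the network's distribution $P$. With probability at least $2/3$, it must solve one of the following tasks.

- *Generation.* Output a circuit that turns random bits into a record whose law $Q$ satisfies $d_{TV}(P,Q)\le1-\zeta$.
- *Evaluation.* Output a circuit that computes a probability mass function $Q$ with $d_{TV}(P,Q)\le 1-\zeta$.
- *Diagnosis* of a specified disease $D_*$. Output a Boolean circuit $h$ with $p(h(S)=1\mid D_*=1)-p(h(S)=1\mid D_*=0)\ge\zeta$.

Running time includes writing the circuit. Generation is solved by estimating each prior to within $(1-\zeta)/(2n)$. It is also solved by fitting any Bayesian network, of any structure, that is close to $P$.

**Noisy parity.** Fix a rational $\eta\in(0,1/2)$, and put $\eta'=(\eta+1/2)/2$. In LPN of dimension $d$, an oracle returns independent pairs $(a,z)$ with $a$ uniform in $\mathbb F_2^d$. In the *real* case, $z=\langle a,s\rangle+e$ for a fixed uniformly random $s$ and fresh $e\sim\mathrm{Bernoulli}(\eta)$. In the *null* case, $z$ is an independent uniform bit. An algorithm's *advantage* is the difference between its acceptance probabilities in the two cases.

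Achieving inverse-polynomial advantage is polynomially equivalent to finding $s$ (Blum *et al.*, 1993; Katz & Shin, 2006). The fastest known algorithms take time $2^{O(d/\log d)}$ (Blum *et al.*, 2003).

### 2.1 Related Work

The algorithm of Halpern & Sontag (2013) needs a valid schedule of singly-coupled triplets. At constant schedule depth, its cost is polynomial in the network size and in the reciprocals of $p_{\min}$, $1-p_{\max}$, $1-f_{\max}$ and $\bar M_{\min}$. Jernite *et al.* (2013) also learn the structure, using singly-coupled quartets. Kearns & Mansour (1998) assume equal priors, bounded in-degree and restricted weights. Arora *et al.* (2017) approximately recover random networks with small priors.

Generation and evaluation were formalized by Kearns *et al.* (1994), who reduced noisy parity to evaluation for probabilistic automata. Mossel & Roch (2005) gave a related result for hidden Markov models. Both reductions carry a running parity in a chain of dependent hidden states, which a bipartite noisy-or network does not have.

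The closest lower bounds for two-layer models concern mixtures and Boltzmann machines. Feldman *et al.* (2008) reduce decision tree learning to learning mixtures of product distributions. Chen & Moitra (2019) prove a statistical query bound of $m^{\Omega(\sqrt k)}$ for $k$ components, at error $k^{-\Omega(\sqrt k)}$. Bresler *et al.* (2019) reduce sparse noisy parity to learning restricted Boltzmann machines. These constructions hide which observed variables interact. Our learner is given every edge and its strength.

We borrow several ideas. Hiding a periodic pattern under a smooth envelope underlies lower bounds for Gaussian mixtures (Diakonikolas *et al.*, 2017; Bruna *et al.*, 2021). The bit splitting in Section 3.1 is a standard randomized encoding (Applebaum *et al.*, 2006). Section 4.2 combines the key array of Chor *et al.* (1994), LPN encryption (Gilbert *et al.*, 2008), and a partitioning argument in the manner of Waters (2005) and Kiltz *et al.* (2011). Section 4.3 uses the Fourier argument of Blum *et al.* (1994). The embedding of Sections 3.2–3.4 is our main contribution.

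## 3 Hardness of Learning with Known Structure

In this section we state the lower bounds and build the networks behind them. Constants may depend on $\eta$ and $\zeta$, and $o(1)$ refers to $d\to\infty$.

**Theorem 1.** *There is a constant $C$ such that the following holds for each of the three tasks, all large $d$, and all integers $\lambda$ with $\log_2d\le\lambda\le d$. There are a knowledge base $F$, constructible in time $\mathrm{poly}(d)$, and a family $\mathcal P$ of prior vectors with these properties.*

*(a) Every network in the family has $n,m,1/p_{\min}\le d^C$, $p_{\max}\le1/2$, $\bar M_{\min}\ge1/4$, load at most $C\lambda$, and $1-f_{\max}\ge1/(C\lambda^2)$.*

*(b) Given $\Pi\in\mathcal P$, the probability of any record and the posterior of any disease given that record can be computed exactly in time $\mathrm{poly}(d)$. With unlimited time, the task can be solved on $\mathcal P$ from $\mathrm{poly}(d)$ records. For diagnosis, the resulting rule has error $o(1)$.*

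*(c) Any learner that solves the task for all $\Pi\in\mathcal P$ in time $2^\lambda$ yields an algorithm for LPN of dimension $d$ with running time $2^{C\lambda}$ and advantage at least $2^{-C\lambda}$.*

**Corollary 1.** *Consider any of the tasks on networks with $p_{\max}\le1/2$ and $\bar M_{\min}\ge1/4$.*

*(i) Unless LPN has a polynomial-time algorithm with inverse-polynomial advantage, no learner runs in time*

$$\mathrm{poly}(n,m,1/p_{\min})\cdot2^{o(\mathrm{load}+(1-f_{\max})^{-1/2})}.$$

*(ii) If, for some $\alpha\in(0,1)$, time $2^{d^\alpha}$ does not suffice for advantage $2^{-d^\alpha}$, then learning requires time $2^{(n+m)^c}$ for some $c>0$.*

*Proof.* For (i), take $\lambda$ to be a sufficiently large multiple of $\log d$. For (ii), take $\lambda=\lfloor d^\alpha/C\rfloor$. ∎

A *statistical query* of tolerance $\tau$ is a function $\psi$ from records to $[-1,1]$. It may be answered by any number within $\tau$ of $\mathbb E_P\psi$ (Kearns, 1998). Moments of every order, and the averaged posteriors used by EM, are queries of this kind.

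**Theorem 2.** *Take the knowledge base and family used for evaluation and diagnosis in Theorem 1, with $\lambda=d$. No algorithm that makes at most $2^{d/4}$ statistical queries of tolerance $2^{-d/4}$ solves any of the three tasks on this family, whatever its running time.*

The construction has three steps. We first describe a class of sparse linear models over $\mathbb F_2$. We then represent each bit by an integer counter that receives Poisson numbers of increments. Finally, we replace the Poisson variables by diseases and attach symptoms that measure the counters.

### 3.1 Parity Models

**Definition 1.** *A* layout *consists of a set $V$ of* bits*, a set $G$ of* sources*, a subset of $V$ called the* noisy *bits, and disjoint nonempty subsets of $V$ called* cells*. Each source $g$ has a scope $I_g\subseteq V$ of one to three bits. Every bit lies in some scope, and the incidence graph between bits and sources is a forest. The size of the layout is $\ell=|V|+|G|$.*

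*A* key *$U$ assigns a subspace $U_g\subseteq\mathbb F_2^{I_g}$ to each source. To sample from $Y_\theta(U)$, add up independent uniform vectors $u_g\in U_g$, viewed in $\mathbb F_2^V$. Flip each noisy bit independently with probability $\theta$. Then erase each cell independently with probability $1/2$. The sample shows which cells were erased and the values of all remaining bits.*

The layout will determine the knowledge base, and the key will determine the priors.

We may assume that each bit lies in at most three scopes. If $v$ lies in $j$ scopes, replace it by $j$ copies, one for each scope. Join consecutive copies by new sources with the fixed subspace $\{00,11\}$. Make the first copy noisy if $v$ was noisy, and put all copies in the cell of $v$, if it has one.

The new sources add a uniform even-weight vector to the copies, so the copies are uniform subject to summing to the original bit. Samples can therefore be converted exactly in both directions, by random splitting and by summing, without knowing the key. The incidence graph remains a forest, and its size is $O(\ell)$. The rest of Section 3 works with the split layout.

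### 3.2 Lifting Bits to Counters

Let $R$ be a large odd integer. We call a quantity *negligible* if it is at most $\mathrm{poly}(\ell,R)\,2^{-\Omega(R)}$. Write $b_t(x)=\binom tx2^{-t}$. For $y\in\mathbb F_2$, let

$$\mathrm{Bin}^y_t(x)=2\,b_t(x)\,\mathbf 1[x\equiv y \bmod 2]$$

be the binomial law conditioned on parity $y$. A sum of such variables retains almost no information about the individual parities beyond their sum.

**Lemma 1.** *For $y_1,\dots,y_N\in\mathbb F_2$, the convolution of $\mathrm{Bin}_R^{y_1},\dots,\mathrm{Bin}_R^{y_N}$ is within $N2^{-R}$ of $\mathrm{Bin}_{NR}^{y_1+\dots+y_N}$ in total variation.*

*Proof.* Put $\alpha=(1+z)/2$ and $\beta=(1-z)/2$. The generating function of $\mathrm{Bin}_t^y$ is $\alpha^t+(-1)^y\beta^t$. Let $\|\cdot\|_1$ denote the sum of the absolute values of the coefficients. This norm is submultiplicative, with $\|\alpha\|_1=\|\beta\|_1=1$ and $\|\alpha\beta\|_1=1/2$.

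For $t\ge R$, the generating functions of $\mathrm{Bin}_t^y*\mathrm{Bin}_R^{y'}$ and $\mathrm{Bin}_{t+R}^{y+y'}$ differ by $\pm\alpha^t\beta^R\pm\beta^t\alpha^R$. Each term has norm at most $2^{-R}$, so the two laws are within $2^{-R}$. Induction on $N$ completes the proof. ∎

**Ideal counters.** Each source $g$ independently produces $N_g\sim\mathrm{Poisson}(R)$ *hits*. A hit draws a uniform label $u\in U_g$, and then independent $x_v\sim\mathrm{Bin}_R^{u_v}$ for $v\in I_g$. It adds $2+x_v$ to counter $v$. Each noisy counter also receives an independent $e_v\sim\mathrm{Bernoulli}(\eta')$, and $e_v=0$ for the other counters. Let $X^\circ\in\mathbb Z^V$ be the vector of totals.

The *type* of a hit is the pair $(g,x)$ with $x\in\{0,\dots,R\}^{I_g}$. Let $w_{g,x}\in\mathbb Z^V$ be the vector it adds. By Poisson splitting, the numbers of hits of the different types are independent Poisson variables with rates

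$$\mu_{g,x}=\frac R{|U_g|}\sum_{u\in U_g}\prod_{v\in I_g}\mathrm{Bin}_R^{u_v}(x_v). \tag{2}$$

The key enters only through these rates.

**Lemma 2.** *There is a randomized map* Lift*, independent of the key and computable in time $\mathrm{poly}(\ell,R)$, with the following property. If $y$ is a sample of $Y_\eta(U)$ before erasures, then* Lift*$(y)$ is within negligible distance of $X^\circ$. Output coordinate $v$ depends on $y$ only through $y_v$. Moreover, $X^\circ\bmod2$ is within negligible distance of a sample of $Y_{\eta'}(U)$ before erasures.*

*Proof.* Replace each $N_g$ by $\max(N_g,1)$, at a cost of $|G|e^{-R}$. Let $y^\circ$ be the sum of all labels. A nonempty sum of independent uniform elements of $U_g$ is uniform in $U_g$. Hence $y^\circ$ has the law of $\sum_gu_g$ in Definition 1 and is independent of the hit counts. Since the counters are congruent to $y^\circ+e$, the last claim follows.

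Put $N_v=\sum_{g:v\in I_g}N_g$. Given the counts and the labels, the counters are independent. By Lemma 1, at a cost of $2^{-R}\sum_v\mathbb EN_v$, we may replace them by

$$2N_v+Z_v+e_v,\qquad Z_v\sim\mathrm{Bin}^{y^\circ_v}_{RN_v}, \tag{3}$$

where the $Z_v$ are independent given $y^\circ$ and the counts.

Lift draws the counts itself. At a bit that is not noisy, it knows $y^\circ_v=y_v$ and samples (3) directly. At a noisy bit, it sees $y_v^\circ$ flipped with probability $\eta$. With $t=RN_v$, it must sample from $\Gamma(\cdot\mid y_v^\circ)$, where

$$\Gamma(x\mid y)=(1-\eta')\mathrm{Bin}_t^y(x)+\eta'\mathrm{Bin}_t^y(x-1).$$

For each $x$, the values $\Gamma(x\mid0)$ and $\Gamma(x\mid1)$ are $2(1-\eta')b_t(x)$ and $2\eta'b_t(x-1)$ in some order. The ratio of these two numbers is

$$\frac{1-\eta'}{\eta'}\cdot\frac{t+1-x}{x}.$$

Since $\eta<\eta'<1/2$, there is a constant $\kappa>0$ such that this ratio lies in $[\frac\eta{1-\eta},\frac{1-\eta}\eta]$ whenever $|x-\frac{t+1}2|\le\kappa(t+1)$. On this range,

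$$K(x\mid y)=\frac{(1-\eta)\Gamma(x\mid y)-\eta\,\Gamma(x\mid1-y)}{1-2\eta}$$

is nonnegative and satisfies $(1-\eta)K(x\mid y)+\eta K(x\mid1-y)=\Gamma(x\mid y)$.

By Hoeffding's inequality, the mass of $\Gamma$ outside the range is $2^{-\Omega(t)}$. The mass of $K(\cdot\mid y)$ on the range is therefore $1\pm2^{-\Omega(t)}$. Lift samples $Z_v+e_v$ from the normalized $K(\cdot\mid y_v)$, and the error is negligible because $t\ge R$. All of the sampling can be done to accuracy $2^{-R}$ in polynomial time. ∎

### 3.3 Building Poisson Counts from Diseases

Approximating a Poisson variable by a sum of $T$ equal Bernoulli variables leaves an error of order $1/T$. That error depends on the key, and a learner with enough samples could detect it. We remove it by adding a variable that is rarely nonzero and whose law does not depend on the rate.

**Lemma 3.** *Let $0<\delta\le1/(2R)$, $\rho=8R^2/\delta$ and $T=\lceil8R^2\rho^2\rceil$. There is a nonnegative integer random variable $E$, with mean at most $(R+1)\delta$, such that the following holds for every $\mu\in[0,R]$. The independent sum $\mathrm{Poisson}(\mu)+E$ is within $6\cdot2^{-R}$ of a sum of $R+T$ independent Bernoulli variables. Their priors lie in $[\delta/(2T),\delta]$ and add up to at most $\mu+(R+1)\delta$.*

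*Proof.* Let $\phi$ be the Chebyshev polynomial of degree $R$, shifted to $[0,1]$. Write $a$ for its leading coefficient and $\xi_1,\dots,\xi_R\in(0,1)$ for its roots. On $[0,1]$ we have $|\phi|\le1$, and $\phi$ alternates between $+1$ and $-1$ at $R+1$ points, including both endpoints. We also use Markov's inequality: a polynomial $q$ of degree at most $R$ satisfies $\|q'\|_\infty\le2R^2\|q\|_\infty$ on $[0,1]$.

Let $E$ be the sum of a $\mathrm{Poisson}(\delta)$ variable and $R$ Bernoulli variables with odds $\delta\xi_i$, all independent. Put $\nu=\mu+\delta\le2R$. Up to normalization, the generating function of $\mathrm{Poisson}(\mu)+E$ is

$$e^{\nu z}A(z)=(1+\nu z/T)^T\,A(z)H(z), \tag{4}$$

where

$$A(z)=\prod_{i=1}^R(1+\delta\xi_iz),\qquad H(z)=e^{\nu z}(1+\nu z/T)^{-T}.$$

For complex $|w|\le1/2$ we have $|w-\log(1+w)|\le|w|^2$. On the disk $|z|\le\rho$ this gives $|\log H|\le\nu^2\rho^2/T\le1/2$, and hence $|H-1|<1$. Cauchy's estimate gives $H(z)=1+\sum_{j\ge1}H_jz^j$ with $|H_j|\le\rho^{-j}$.

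Let $\tilde A$ be the truncation of $AH$ to degree $R$. We show that its roots are real and negative. Since $a\xi^RA(-1/(\delta\xi))=\phi(\xi)$, we have

$$\tilde\phi(\xi):=a\xi^R\tilde A\Big(\frac{-1}{\delta\xi}\Big)=\phi(\xi)+\sum_{j=1}^RH_j(-\delta)^{-j}\phi_j(\xi),$$

where $\phi_j$ is the polynomial part of $\phi(\xi)/\xi^j$.

These polynomials satisfy $\phi_j(\xi)=(\phi_{j-1}(\xi)-\phi_{j-1}(0))/\xi$. The mean value theorem and Markov's inequality then give $\|\phi_j\|_\infty\le(2R^2)^j$. Therefore

$$\|\tilde\phi-\phi\|_\infty\le\sum_{j\ge1}\Big(\frac{2R^2}{\delta\rho}\Big)^j=\frac13.$$

So $\tilde\phi$ also alternates in sign at the $R+1$ points, and has $R$ roots $\tilde\xi_i\in(0,1)$. Since $|\tilde\phi(0)|\ge2/3$ and $\|\tilde\phi'\|_\infty\le8R^2/3$, each root is at least $1/(4R^2)$. As $\tilde A(0)=1$, it follows that $\tilde A(z)=\prod_i(1+\delta\tilde\xi_iz)$.

Take $T$ Bernoulli variables with odds $\nu/T$, and $R$ more with odds $\delta\tilde\xi_i$. All of these odds lie in $[\delta/T,\delta]$, and they sum to at most $\nu+R\delta$. This gives the bounds on the priors. The unnormalized generating function of the sum is $\Psi(z)=(1+\nu z/T)^T\tilde A(z)$.

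On $|z|=2$ we have $|AH|\le2e$, so Cauchy's estimate gives $\|AH-\tilde A\|_1\le2e\cdot2^{-R}$. Because $\Psi(1)\ge(1+\nu/T)^T$, the series (4) is within $2e\cdot2^{-R}\Psi(1)$ of $\Psi$ in this norm. Both series have nonnegative coefficients. After normalization, their total variation distance is therefore at most $2e\cdot2^{-R}$. ∎

### 3.4 The Network and Its Properties

Let $\Theta\le|G|(R+1)^3$ be the number of types. Set

$$\delta=\frac1{\ell(R+1)\Theta},\qquad\gamma=\frac1{8R^2},\qquad M=2048R^5.$$

Each bit $v$ has $M$ symptoms. A disease with *weight* $w$ on $v$ has failure probability $(1-\gamma)^w$ for each of them. There are three kinds of diseases.

- Each type $(g,x)$ has $R+T$ diseases with weight vector $w_{g,x}$. Their priors come from Lemma 3 with $\mu=\mu_{g,x}$.
- Each noisy bit has a *noise disease*, with prior $\eta'$ and weight 1 on that bit.
- Each cell has an *erasure disease* with prior $1/2$. It has failure probability 0 for all symptoms of the cell's bits, and for one *flag* symptom that has no other parent.

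We replace each prior of the first kind by a rational lower approximation with error at most $2^{-R}$, found by bisection. This changes the distribution negligibly.

Let $X_v$ be the total weight on $v$ of the present diseases of the first two kinds. Unless $v$ is erased, its symptoms are independently absent with probability $(1-\gamma)^{X_v}$.

Algorithm 1 turns a sample of the parity model into a record.

---
**Algorithm 1** Enc

Input: a sample of $Y_\eta(U)$. Output: a record.

1. Split the visible bits as in Section 3.1, and set the erased bits to 0.
2. Apply Lift to obtain a vector of counters.
3. For each type $(g,x)$, add $E_{g,x}w_{g,x}$, where $E_{g,x}$ is an independent copy of $E$ from Lemma 3. Call the result $X$.
4. Make each symptom of each bit $v$ absent independently with probability $(1-\gamma)^{X_v}$.
5. Turn on all symptoms of erased bits. Turn on exactly the flags of the erased cells.
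---

The reverse map Dec reads the erased cells from the flags. For each remaining bit, it finds the $x\in\{0,\dots,8R^2\}$ for which $(1-\gamma)^x$ is nearest to the fraction of absent symptoms. It reduces these values modulo 2 and sums the copies of each original bit.

**Theorem 3.** *Take a layout of size $\ell$ and an integer $k\ge\log_2\ell$. For a suitable $R=\Theta(k)$, the construction has the following properties for every key $U$, where $P_U$ is the law of a record. The knowledge base,* Enc *and* Dec *do not depend on $U$. They, and the map from keys to priors, are computable in time $\mathrm{poly}(\ell,k)$.*

*(a) $d_{TV}(\mathrm{Enc}(Y_\eta(U)),P_U)\le2^{-k}$.*

*(b) $d_{TV}(\mathrm{Dec}(P_U),Y_{\eta'}(U))\le2/\ell$.*

*(c) $n,m,1/p_{\min}\le\mathrm{poly}(\ell,k)$, $p_{\max}\le1/2$, $\bar M_{\min}\ge1/4$, the load is $O(k)$, and $1-f_{\max}=\Omega(k^{-2})$.*

*(d) Given the priors, the probability of a record and the posterior of each disease can be computed exactly in time $\mathrm{poly}(\ell,k)$.*

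*Proof.* Take $R$ odd and at least a sufficiently large multiple of $k$. The negligible errors below then total at most $2^{-k}\le1/\ell$.

(a) Apply Lemma 3 to each type. Up to negligible error, the network's counter vector has the law of $X^\circ+\sum_{g,x}E_{g,x}w_{g,x}$. By Lemma 2, steps 2 and 3 would produce this law if they were given the erased bits. Those bits affect only their own counters, whose symptoms are overwritten in step 5. In both models the erasures are independent of everything else.

(b) All the $E_{g,x}$ vanish except with probability $\Theta(R+1)\delta=1/\ell$. Except with negligible probability, every $N_g$ is at most $2R$, and then $X^\circ_v\le6R(R+2)+1\le8R^2$. On this range, consecutive values of $(1-\gamma)^x$ differ by at least $\gamma/4$. By Hoeffding's inequality, Dec misreads a visible counter with probability at most $2\exp(-2M(\gamma/8)^2)=2e^{-R}$. The claim now follows from the last part of Lemma 2.

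(c) The bounds on the size, the priors and $f_{\max}$ follow from the construction. The rates of one source sum to $R$, and each bit lies in at most three scopes. So the diseases of the first kind that act on a bit have priors summing to at most $3R+1$, and the load is at most $3R+2$. Also $\mathbb EX_v\le(3R+1)(R+2)+1\le4R^2$. Each symptom of $v$ is therefore absent with probability at least $\frac12(1-\gamma\,\mathbb EX_v)\ge\frac14$. A flag is absent with probability $1/2$.

(d) The flags reveal the erasure diseases. For each source $g$, let $W_g\in\mathbb Z^{I_g}$ be the total weight of its present diseases. These vectors are independent. Each takes polynomially many values, because $|I_g|\le3$, and its law is computed by repeated convolution.

After summing out any noise disease, the likelihood of the symptoms of $v$ depends only on the at most three $W_g$ with $v\in I_g$. The resulting factor graph is the incidence forest, so the sum-product algorithm gives the probability of the record. Repeating the computation with one disease clamped gives its posterior. ∎

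## 4 Reductions

We apply Theorem 3 to two layouts, each with $d\le\ell\le\mathrm{poly}(d)$, taking $k=2\lambda+\lceil\log_2\ell\rceil=O(\lambda)$. This gives Theorem 1(a) and the inference claim in Theorem 1(b).

Both families have $2^{\mathrm{poly}(d)}$ members. From any finite family $\mathcal Q$ containing the true distribution, $O(\epsilon^{-2}\log|\mathcal Q|)$ samples suffice to select a member within distance $\epsilon$ with probability 0.9 (Devroye & Lugosi, 2001). This proves the sample bound for generation and evaluation.

For Theorem 1(c), we stop the learner after $N=2^\lambda$ steps, and reject if it has not output a circuit. It reads at most $N$ records. By Theorem 3(a), any $O(N)$ encoded samples are jointly within $o(1)$ of true records.

### 4.1 Evaluation and Diagnosis

Let $B=\lceil\log_2d\rceil$. The layout has bits $a_{b,j}$ and noisy bits $z_b$, for $b\le B$ and $j\le d$. It has no cells. Source $(b,j)$ has scope $\{a_{b,j},z_b\}$.

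For $s\in\mathbb F_2^d$, give this source the subspace spanned by $(1,s_j)$. A sample then consists of $B$ real LPN pairs with secret $s$. Let $P_s$ be the law of a record, and let $\mathcal P$ consist of the corresponding priors.

If instead every subspace is $\mathbb F_2^2$, a sample consists of $B$ null pairs. Call the law of this network's records $P_{\rm null}$. Applying Enc to batches of $B$ oracle pairs thus simulates $P_s$ in the real case and $P_{\rm null}$ in the null case.

**Evaluation.** Let $\mathcal G$ be the set of records whose decoding violates fewer than $(\eta'+\frac12)B/2$ of the equations $z_b=\langle a_b,s\rangle$. By Theorem 3(b) and Hoeffding's inequality, $P_s(\mathcal G)=1-o(1)$ and $P_{\rm null}(\mathcal G)=o(1)$.

Suppose $d_{TV}(P_s,Q)\le1-\zeta$, and define

$$\mathcal A=\{S:Q(S)>(2/\zeta)P_{\rm null}(S)\}.$$

Then $P_{\rm null}(\mathcal A)\le\zeta/2$, while

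$$\zeta\le\sum_S\min(P_s(S),Q(S))\le P_s(\mathcal A)+P_s(\mathcal G^c)+\tfrac2\zeta P_{\rm null}(\mathcal G).$$

It follows that

$$P_s(\mathcal A)-P_{\rm null}(\mathcal A)\ge\zeta/2-o(1). \tag{5}$$

Membership in $\mathcal A$ can be decided using the learner's circuit and Theorem 3(d). The LPN algorithm trains the learner on encoded samples. It then measures the frequency of $\mathcal A$ in $d$ fresh encoded samples and in $d$ draws from $P_{\rm null}$. It accepts if the first frequency exceeds the second by $\zeta/4$.

In the real case it accepts with probability at least $2/3-o(1)$. In the null case it accepts with probability $o(1)$, whatever circuit the learner outputs.

**Diagnosis.** Let $D_*$ be the noise disease of $z_1$, and let $v$ be the counter it acts on. In the ideal model, the parities of the counters violate $z_1=\langle a_1,s\rangle$ exactly when $D_*=1$. By the proof of Theorem 3(b), checking this equation on the decoded record diagnoses $D_*$ with error $o(1)$.

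The true secret satisfies that equation with probability $1-\eta'\pm o(1)$, and any other candidate satisfies it with probability $1/2\pm o(1)$. Exhaustive search therefore finds $s$ from $O(d)$ records. This completes Theorem 1(b).

For a record $S$, form $S^+$ by turning on each symptom of $v$ independently with probability $\gamma$. This has the same effect as adding 1 to $X_v$. Let $P^{(j)}$ be the law obtained from the network of $P_s$ by fixing the contribution of $D_*$ to $X_v$ at $j$. Then

$$S\sim(1-\eta')P^{(0)}+\eta'P^{(1)},\qquad S^+\sim(1-\eta')P^{(1)}+\eta'P^{(2)}.$$

Up to error $O(1/\ell)$, the counters have the form (3). The law $\mathrm{Bin}_t^y$ is unimodal on its parity class, with largest mass $O(t^{-1/2})$. Shifting it by 2 therefore moves it by $O(t^{-1/2})$ in total variation. Since $t\ge R$, we get $d_{TV}(P^{(0)},P^{(2)})=o(1)$. Any $h$ that solves the diagnosis task thus satisfies

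$$\mathbb E_{P_s}h(S^+)-\mathbb E_{P_s}h(S)\ge(1-2\eta')\zeta-o(1). \tag{6}$$

Under $P_{\rm null}$, the vector $y^\circ$ in (3) is uniform. Given the hit counts, $Z_v$ is then an unconditioned binomial variable, independent of the other counters. Shifting it by 1 moves its law by $o(1)$. Hence, for every $h$,

$$|\mathbb E_{P_{\rm null}}h(S^+)-\mathbb E_{P_{\rm null}}h(S)|=o(1). \tag{7}$$

The LPN algorithm trains the learner and estimates this difference on $d$ fresh encoded samples. It accepts if the estimate exceeds $(1-2\eta')\zeta/2$. Its advantage is at least $2/3-o(1)$. This proves Theorem 1(c) for evaluation and diagnosis.

### 4.2 Generation

A generator does not directly provide a test. We use a layout in which any new valid sample has a chance of exposing a secret that the training samples conceal.

**The layout.** Let $L=3\lambda+3$ and $B=8L$. Let $W$ and $r$ be sufficiently large multiples of $\lambda$, with $r$ rounded up to an odd integer. The key consists of $\sigma\in\mathbb F_2^B$ and an $L\times W$ array of vectors $s_{l,w}\in\mathbb F_2^d$. The family $\mathcal P$ ranges over all such keys.

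There are $B$ blocks. Each block has rows $l\le L$ and positions $i\le Wr$, and position $i$ belongs to column $w(i)=\lceil i/r\rceil$. In block $b$, draw independent uniform $u,c_{l,i}\in\mathbb F_2$ and $a_{l,i}\in\mathbb F_2^d$. The bits of the block are $u$, the entries of the $a_{l,i}$, and

$$z_{l,i}=\langle a_{l,i},s_{l,w(i)}\rangle+c_{l,i}+e_{l,i},$$

$$x_{l,i}=c_{l,i}+c_{l,i+1}\quad(i<Wr),\qquad y=\sigma_bu+\sum_lc_{l,1}.$$

Only the $z_{l,i}$ are noisy, with noise $e_{l,i}$. Cell $(l,w)$ contains the $z_{l,i}$ with $w(i)=w$ from all blocks.

Each of $u$, $c_{l,i}$ and the entries of $a_{l,i}$ enters at most three bits, so each is a source with a one-dimensional subspace. The incidence graph of a block is a tree rooted at $y$. This is therefore a layout, of size $O(\lambda^4d)$.

Anyone who knows $s_{l,w}$ can read cell $(l,w)$ when it is visible. At each of its $r$ positions in a block,

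$$z_{l,i}+\langle a_{l,i},s_{l,w}\rangle+\sum_{i'<i}x_{l,i'}=c_{l,1}+e_{l,i}.$$

Let $\hat c_{l,w}$ be the majority value of the left side over these positions.

A *path* $\pi\in\{1,\dots,W\}^L$ chooses one cell in each row. It is *open* in a sample if all of its cells are visible. A sample *passes on* $\pi$ if $\pi$ is open, $u=1$ in at least $B/4$ blocks, and every block $b$ satisfies

$$y+\sum_l\hat c_{l,\pi_l}=\sigma_bu.$$

---
**Algorithm 2** Distinguish LPN Using a Generator

1. Choose uniformly a path $\pi$, a vector $\sigma$, and vectors $s_{l,\pi_l}$ for the cells on $\pi$. Choose a uniform offset $s'_{l,w}$ for every other cell.
2. Build $N$ samples of the layout. For cells on $\pi$, compute $z_{l,i}$ directly, with noise rate $\eta$. For each position in any other cell, draw a fresh oracle pair $(a,z)$ and set $a_{l,i}=a$ and $z_{l,i}=z+\langle a,s'_{l,w}\rangle+c_{l,i}$. Draw the remaining bits and the erasures as in the model.
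3. Encode the samples and run the learner. Draw one record from its generator and decode it.
4. Accept if $\pi$ is open in none of the $N$ training samples and the decoded sample passes on $\pi$.
---

**Null case.** The bits in cells off the path are uniform and independent of everything else. If $\pi$ is not open in a training sample, then cell $(l,\pi_l)$ is erased for some row $l$. In each block, $c_{l,1}$ is then independent of all visible bits other than $y$. It therefore makes $y$ uniform and independent of the rest, whatever the value of $\sigma$.

Condition on $\pi$, on the vectors $s_{l,\pi_l}$, and on erasure patterns in which $\pi$ is never open. The training data, and hence the decoded sample, are independent of $\sigma$. Passing prescribes at least $B/4$ coordinates of $\sigma$. The acceptance probability is at most $2^{-B/4}=4^{-L}$.

**Real case.** If the oracle's secret is $s$, the cells off the path use the vectors $s+s'_{l,w}$. For every fixed $\pi$, the whole key $U$ is therefore uniform, and the training samples are independent draws from $Y_\eta(U)$. So $\pi$ is independent of the key, the training samples and the decoded sample, taken together.

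Call a sample *good*, relative to the key and the training samples, if:

1. it passes on every path that is open in it;
2. each row has at least $0.4W$ visible cells; and
3. for each row and each training sample, at most $0.3W$ cells of that row are visible in both samples.

Condition 1 holds whenever all majorities are correct and $u=1$ in at least $B/4$ blocks. By Hoeffding's inequality, the probability that a fresh draw from $Y_{\eta'}(U)$ is not good, averaged over the training samples, is at most

$$LWB\,e^{-2r(1/2-\eta')^2}+e^{-B/8}+Le^{-0.02W}+NLe^{-0.005W}=o(1).$$

With probability at least $2/3-o(1)$, the learner succeeds. By Theorem 3(b), its decoded output is then within $1-\zeta+2/\ell$ of $Y_{\eta'}(U)$. The decoded sample is therefore good with probability at least $2\zeta/3-o(1)\ge\zeta/2$.

For a good sample, the fraction of paths that are open in it and in no training sample is at least

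$$0.4^L-N\cdot0.3^L\ge\tfrac12\,0.4^L,$$

because $(4/3)^L\ge2N$. Since $\pi$ is uniform and independent, Algorithm 2 accepts with probability at least $\zeta\,0.4^L/4$.

The advantage is at least $\zeta\,0.4^L/4-4^{-L}=2^{-O(\lambda)}$, and the running time is $2^{O(\lambda)}$. This completes the proof of Theorem 1. ∎

### 4.3 Statistical Queries

We prove Theorem 2 using the family of Section 4.1. Let $\tau=2^{-d/4}$. For a query $\psi$, define $\bar\psi(y)=\mathbb E\,\psi(\mathrm{Enc}(y))$. The density of $B$ real LPN pairs with respect to the uniform law is

$$\sum_{J\subseteq\{1,\dots,B\}}(1-2\eta)^{|J|}\chi_{J,s},\qquad\chi_{J,s}=\prod_{b\in J}(-1)^{z_b+\langle a_b,s\rangle}.$$

The characters $\chi_{J,s}$ with $J\ne\emptyset$ are distinct for distinct pairs $(J,s)$. Let $\Delta_s$ be the difference between the means of $\bar\psi$ under secret $s$ and under the uniform law. The Cauchy–Schwarz inequality and Parseval's identity give

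$$\sum_s\Delta_s^2\le2^B\sum_s\sum_{J\ne\emptyset}\langle\bar\psi,\chi_{J,s}\rangle^2\le2^B\le2d.$$

So $|\Delta_s|\le\tau/2$ for all but $8d\,2^{d/2}$ secrets. For these secrets, Theorem 3(a) gives

$$|\mathbb E_{P_s}\psi-\mathbb E_{P_{\rm null}}\psi|\le\tau/2+4\cdot2^{-k}\le\tau.$$

Let the oracle return the $P_{\rm null}$ expectation whenever that is a legal answer. Fix the algorithm's random bits, and consider the run in which it receives only these answers. Append at most two queries determined by its output. For a generator or evaluator with law $Q$, append the indicator of $\mathcal A$. For a diagnostic rule, append $h$ and the function $S\mapsto\mathbb E[h(S^+)\mid S]$.

All of these queries have expectations under $P_s$ and $P_{\rm null}$ within $\tau$ of each other, except for a fraction

$$8d\,2^{d/2}(2^{d/4}+2)/2^d=o(1)$$

of the secrets. For every other secret, the algorithm follows this same run. Its output cannot be correct, by (5) in the first case and by (6) and (7) in the second. Averaging over the random bits, the success probability for a uniform secret is $o(1)$. ∎

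### 4.4 Unknown Failure Probabilities

The same distributions show that knowing the other half of the parameters does not help either.

**Corollary 2.** *The lower bounds of Theorems 1 and 2 also hold when the learner is given the graph and all the priors, and only the failure probabilities are unknown.*

*Proof.* In both families, the key varies only at sources whose subspace is spanned by $(1,s)$ for a secret bit $s$. By (2), the rates of such a source are

$$2R\,b_R(x_1)b_R(x_2)\,\mathbf 1[x_2\equiv sx_1\bmod 2].$$

Consider the permutation of types that replaces $x_2$ by $R-x_2$ when $x_1$ is odd. Since $R$ is odd, it carries the rates for $s=0$ to the rates for $s=1$.

The priors of a type depend only on its rate, and all diseases of a source have the same children. After renaming diseases by this permutation, the graph and the priors no longer depend on the key. The laws of the records are unchanged, so the same reductions apply. ∎

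## 5 Discussion

We have shown that, under the LPN assumption, no efficient algorithm learns all bipartite noisy-or networks of known structure. This remains true when only the priors are missing, and for generation, evaluation and diagnosis alike. Halpern & Sontag (2013) showed that these networks can be learnable when inference is intractable. Our networks show that efficient inference does not make them learnable, so a better inference routine inside EM cannot give a general guarantee.

These are worst-case results, and they do not suggest that QMR-DT itself is hard to learn. The construction uses many diseases with equal or nearly equal failure probabilities, placed on an exact geometric grid. The exponent in Corollary 1(ii) is small, and we have not tried to optimize it. Assumptions that separate the diseases or randomly perturb their parameters are not covered.

The construction relies on many diseases acting on each symptom at once, and its lower bound is exponential in this load. It remains open whether load is the only source of strong hardness. In particular, we do not know whether the priors can be fitted to total variation error $\epsilon$, for every knowledge base with arbitrary real entries, in time $\exp(\mathrm{poly}(\mathrm{load},\log(nm/\epsilon)))$.
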